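Claude

*Autonomous unpublished manuscript*

UDC 519.8

MATHEMATICS

# ON THE NUMBER OF MAXIMIZATIONS NEEDED IN THE SMOOTH MINIMAX PROBLEM

**Abstract.** We minimize $\max_{Y\in\Omega}f(X,Y)$, where $\Omega\subset E_m$ is compact, by a descent method that receives one maximizer and one gradient per oracle call. Suppose that $\nabla_Xf$ is Lipschitz in $X$ and Hölder smooth of order $s>0$ in $Y$, and that the initial level set is bounded. Then the method comes within distance $O(\varepsilon)$ of a point with stationarity residual $\varepsilon$ in $O(\varepsilon^{-2-2m/(m+2s)})$ calls. Neither convexity nor concavity is assumed. When the dimension of $X$ is unrestricted, no randomized method attains a smaller order. Only oracle calls are counted.

**§ 1.** Let $\Omega\subset E_m$ be compact, let $\Omega_1\subset E_n$ be closed and convex (possibly $\Omega_1=E_n$), and let $f(X,Y)$ and $\nabla_Xf(X,Y)$ be continuous on $\Omega_1\times\Omega$. Write

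$$\varphi(X)=\max_{Y\in\Omega}f(X,Y),\qquad R(X)=\{Y\in\Omega\mid f(X,Y)=\varphi(X)\},$$

$$\partial\varphi(X)=\operatorname{conv}\{\nabla_Xf(X,Y)\mid Y\in R(X)\},\qquad d(X)=\operatorname{dist}\big(0,\ \partial\varphi(X)+N_{\Omega_1}(X)\big),$$

where $N_{\Omega_1}$ is the normal cone. A point with $d(X)=0$ is called stationary, and every local minimum point of $\varphi$ on $\Omega_1$ is stationary. We fix $X_0\in\Omega_1$ and assume throughout that the set $M=\{X\in\Omega_1\mid\varphi(X)\le\varphi(X_0)\}$ is bounded.

Demyanov (¹, Theorems 3 and 6) constructed descent methods all of whose limit points are stationary. A step of these methods uses the gradients at all nearly maximizing $Y$, in general a continuum, and no rate is given. We shall use less information. One **call** of the oracle at $X\in\Omega_1$ returns $\varphi(X)$, a single arbitrary $Y\in R(X)$, and $\nabla_Xf(X,Y)$. Auxiliary computations that do not involve $f$ are assumed exact and are not counted.

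For the estimates we place $\Omega$ in the cube $Q=[0,1]^m$, write $s=p+\alpha$ with an integer $p\ge0$ and $0<\alpha\le1$, and impose three conditions.

**(A)** For each $Y\in\Omega$, the map $\nabla_Xf(\cdot,Y)$ is $L$-Lipschitz on $\Omega_1$.

**(B)** For each $X\in M$, the map $\nabla_Xf(X,\cdot)$ is the restriction of a $C^p$ map $\Gamma:Q\to E_n$. The partial derivatives of $\Gamma$ of orders $0,\dots,p$ have norm at most $G$, and those of order $p$ are $\alpha$-Hölder with constant $H$.

**(C)** $\varphi(X_0)-\min_{\Omega_1}\varphi\le\Delta$.

The usual assumption that $f$ has a jointly Lipschitz gradient gives (A) and (B) with $s=1$. We call $X$ **$\varepsilon$-stationary** if some $X'\in\Omega_1$ satisfies

$$\|X'-X\|\le\varepsilon/L,\qquad d(X')\le\varepsilon .$$

Up to numerical factors, this is the standard requirement that the Moreau envelope have a gradient of norm at most $\varepsilon$ (²).

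The best dimension-free bound that we know of for this oracle is $O(\varepsilon^{-4})$ calls (²,³). That order is optimal for arbitrary weakly convex Lipschitz functions (⁴). Cutting planes give a smaller exponent at the price of a factor $n$ (⁵). The prox-linear method needs $O(\varepsilon^{-2})$ iterations (⁶), but each of them linearizes all the functions $f(\cdot,Y)$. For $s=1$, taking the gradients on a grid of mesh $\varepsilon$ brings their total number to the order $\varepsilon^{-2-m}$.

We show that the exact order of the number of calls, as $\varepsilon\to0$ with $n$ unrestricted, is

$$\frac{L\Delta}{\varepsilon^2}\Big(\frac H\varepsilon\Big)^{q},\qquad q=\frac{2m}{m+2s}. \tag{1}$$

For $s=1$ the exponent of $1/\varepsilon$ is $4-4/(m+2)$. It equals $8/3$ for $m=1$ and $3$ for $m=2$, and it is always less than both $4$ and $2+m$. The method is described in § 2, the upper bound is proved in § 3, and the lower bound in § 4.

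Two known inequalities will be used. The first is Grünbaum's inequality for log-concave densities (⁷): a closed half-space containing the centroid of such a probability density has probability at least $1/e$. The second is Šidák's inequality (⁸). Let $\xi$ be a standard Gaussian vector in $E_n$, and put $\lambda(x)=-\log\Pr\{|\xi_1|\le x\}$, $\lambda(\infty)=0$. Then for any finite or countable family of vectors $v_i$ and numbers $b_i>0$,

$$\Pr\{|\langle v_i,\xi\rangle|\le b_i\ \text{for all } i\}\ \ge\ \exp\Big(-\sum_i\lambda\big(b_i/\|v_i\|\big)\Big). \tag{2}$$

The function $\lambda$ decreases and $\lambda(2)<1/20$. Also $\lambda(x)\le C\log(2+1/x)$ for all $x>0$, and $\lambda(x)\le Ce^{-x^2/2}$ for $x\ge1$. Here and below $C,c$ denote positive constants depending at most on $m$ and $s$.

**§ 2.** The method has two parameters, $\ell>0$ and $r_0>0$. Its basic operation is a **search** with centre $X\in M$ and radius $r\le r_0$. Put

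$$\delta=\ell r^2,\qquad U=\{u\mid \|u\|\le r,\ X+u\in\Omega_1\}.$$

A search consists of passes with $\tau=1,2,4,\dots$ In each pass, $\mu$ is the centred Gaussian measure with covariance $(r^2/\tau)I$, and $P_0=E_n$. For $t=0,1,\dots,4\tau-1$ we perform three steps.

1. Find a minimum point $\theta_t\in E_n$ of
$$I_t(\theta)=\max_{u\in U}\int_{P_t}e^{\langle\theta,\,u-w\rangle}\,d\mu(w).$$
Let $u_t$ be the centroid of the measure $e^{-\langle\theta_t,w\rangle}d\mu(w)$ on $P_t$.

2. Call the oracle at $X+u_t$, and let $g_t$ be the gradient returned. If $\varphi(X+u_t)\le\varphi(X)-\delta$, the search ends with a **descent** to $X+u_t$.

3. Otherwise put
$$l_t(w)=\varphi(X+u_t)-\varphi(X)+\langle g_t,w-u_t\rangle,\qquad P_{t+1}=P_t\cap\{w\mid l_t(w)\le-\delta\}.$$
If $\min_{u\in U}\max_{i\le t}l_i(u)>-2\delta$, the search ends with a **certificate**.

A pass that does not end the search is called exhausted.

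**Lemma 1.** *The points $\theta_t$ exist, and $u_t\in U$. If a pass is exhausted, then*

$$\Pr\{|\langle g_t,\xi\rangle|\le\ell r\sqrt\tau\ \text{ for all } t<4\tau\}<e^{-\tau}. \tag{3}$$

**Proof.** As long as the search continues, there is a point $u^*\in U$ with $l_i(u^*)\le-2\delta$ for all $i<t$. It is an interior point of $P_t$, and

$$I_t(\theta)\ge\int_{P_t}e^{\langle\theta,\,u^*-w\rangle}d\mu(w). \tag{4}$$

Hence $I_t(\theta)\to\infty$ as $\|\theta\|\to\infty$, and $\theta_t$ exists. The function $\log I_t$ is the sum of the support function of $U$ and a smooth convex function whose gradient at $\theta_t$ is $-u_t$. Thus $u_t$ is a subgradient of the support function, and so $u_t\in U$.

Suppose that step 3 does not end the search. Since $l_t(u_t)>-\delta$, we have $g_t\ne0$, and $P_{t+1}$ misses the half-space $\langle g_t,w-u_t\rangle\ge0$. Grünbaum's inequality gives $I_{t+1}(\theta_t)\le(1-1/e)I_t(\theta_t)$. As $I_0(0)=1$, an exhausted pass has

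$$\min I_{4\tau}\le(1-1/e)^{4\tau}<e^{-3\tau/2}.$$

Now take $u^*$ for $t=4\tau$, and let $W=\{w\mid|\langle g_i,w\rangle|\le\delta\text{ for all }i<4\tau\}$. This set is symmetric, and $u^*+W\subset P_{4\tau}$. By (4), for every $\theta$,

$$I_{4\tau}(\theta)\ge e^{-\tau\|u^*\|^2/(2r^2)}\int_We^{-\langle\theta+\tau u^*/r^2,\,w\rangle}d\mu(w)\ge e^{-\tau/2}\mu(W).$$

Therefore $\mu(W)<e^{-\tau}$, which is (3). ∎

Let $M'$ be the compact set of points of $\Omega_1$ within distance $r_0$ of $M$. Let $\omega$ be the modulus of continuity of $\nabla_Xf$ with respect to $X$ on $M'\times\Omega$.

**Lemma 2.** *Every search ends. If it ends with a certificate, there is a point $X'\in\Omega_1$ such that*

$$\|X'-X\|\le r,\qquad d(X')\le6\ell r+\frac3r\int_0^{2r}\omega(t)\,dt. \tag{5}$$

**Proof.** Let $G'$ bound $\|\nabla_Xf\|$ on $M'\times\Omega$. Once $\ell r\sqrt\tau\ge2G'$, the probability in (3) is at least $e^{-\tau/5}$ by (2). Such a pass cannot be exhausted.

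Let $Y_i$ be the maximizer returned at $X+u_i$. For $u\in U$,

$$\varphi(X+u)\ge f(X+u,Y_i)\ge\varphi(X)+l_i(u)-\int_0^{2r}\omega(t)\,dt .$$

A certificate therefore gives $\varphi\ge\varphi(X)-a$ on $X+U$, where $a=2\ell r^2+\int_0^{2r}\omega$. Let $X'$ minimize $\varphi(Z)+2a\|Z-X\|^2/r^2$ over $Z\in X+U$. Comparison with $Z=X$ shows that $\|X'-X\|\le r/\sqrt2$. Thus $X'$ is a local minimum point of this function on $\Omega_1$, and $d(X')\le4a\|X'-X\|/r^2\le3a/r$. ∎

The successive approximations are defined as follows. Given $X_{k-1}$, we start from it and perform searches of radius $r_k=2^{-k}r_0$, moving the centre after each descent. The centre at which a certificate first occurs is $X_k$.

**Theorem 1.** *Let $\ell,r_0>0$ be arbitrary; conditions (A)–(C) are not needed. Each $X_k$ is obtained in finitely many calls, $\varphi(X_k)\le\varphi(X_{k-1})$, and all limit points of $\{X_k\}$ are stationary on $\Omega_1$.*

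**Proof.** A descent lowers $\varphi$ by at least $\ell r_k^2$, and $\varphi$ is bounded on $M$. Together with Lemma 2 this proves the first two assertions. By (5), there are points $X_k'$ with $X_k'-X_k\to0$ and $d(X_k')\to0$. The map $\partial\varphi$ is locally bounded, and both $\partial\varphi$ and $N_{\Omega_1}$ have closed graphs. Hence $d$ vanishes at each limit point. ∎

**Remark 1.** For compact $\Omega$, Theorem 1 gives the conclusions of Theorems 3 and 6 of (¹) with one maximizer per call. Qualitative convergence with such an oracle is already known for bundle methods (⁹), from which the cutting-plane model is taken. The new assertions are Theorems 2 and 3. Cutting through a centroid is due to Levin and Newman (¹⁰), and centroids of log-concave measures have been used in linear classification (¹¹). The exponential tilt, familiar from the maximum entropy principle, serves here to keep the centroid feasible.

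**§ 3.** By Lemma 1, a search can be long only if its gradients make the probability in (3) small. Condition (B) limits how small it can be.

**Lemma 3.** *Let $\Gamma$ be as in (B), and let $\eta>0$. There is a countable family $(v_i,b_i)$ such that the inequalities $|\langle v_i,w\rangle|\le b_i$ together imply $\max_{Y\in Q}|\langle\Gamma(Y),w\rangle|\le\eta$, and*

$$\sum_i\lambda(b_i/\|v_i\|)\le C\big[(H/\eta)^{m/s}+\log(2+G/\eta)\big].$$

**Proof.** For a dyadic cube $D\subset Q$ of side $2^{-j}$ and centre $Y_D$, let $T_D$ be the Taylor polynomial of $\Gamma$ of degree $p$ at $Y_D$. On $D$ we have $\|\Gamma-T_D\|\le CH2^{-js}$.

If $j\ge1$ and $D'$ is the parent of $D$, then $\|T_D-T_{D'}\|\le CH2^{-js}$ on $D$. Expand this difference in monomials of $2^j(Y-Y_D)\in[-\frac12,\frac12]^m$, and call its coefficients vectors of level $j$. They have norm at most $CH2^{-js}$. To see this, take scalar products with unit vectors and use the equivalence of norms on scalar polynomials of degree at most $p$. The vectors of level $0$ are the Taylor coefficients of $T_Q$, and their norms are at most $G$.

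There are $n_p2^{jm}$ vectors of level $j$, where $n_p=\binom{m+p}{m}$. Assign the same bound $b^{(j)}$ to all of them. Telescoping along the cubes that contain $Y$ shows that the corresponding inequalities imply

$$|\langle\Gamma(Y),w\rangle|\le n_p\sum_{j\ge0}b^{(j)}.$$

Let $J\ge0$ be the least integer with $H2^{-Js}\le\eta$. Take $b^{(0)}=\eta/(2n_p)$ and $b^{(j)}=c\eta2^{-|j-J|s/2}$ for $j\ge1$, with $c$ so small that $n_p\sum b^{(j)}\le\eta$.

Level $0$ contributes at most $C\log(2+G/\eta)$ to the required sum. The other levels contribute at most

$$n_p2^{Jm}\sum_{i=-\infty}^{\infty}2^{im}\lambda\big(c\,2^{is-|i|s/2}\big).$$

The series converges by the bounds on $\lambda$ in § 1. Finally, $2^{Jm}\le1+2^m(H/\eta)^{m/s}$. ∎

**Theorem 2.** *Let (A)–(C) hold, and take $\ell=L$, $r_0=\sqrt{\Delta/L}$. For $0<\varepsilon\le\sqrt{L\Delta}$, the method of § 2 produces an $\varepsilon$-stationary point $X_k$ after at most*

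$$C\,\frac{L\Delta}{\varepsilon^2}\left[\Big(\frac H\varepsilon\Big)^{2m/(m+2s)}+\log\Big(2+\frac G\varepsilon\Big)\right] \tag{6}$$

*calls, and all subsequent approximations are also $\varepsilon$-stationary. The constant $C$ depends only on $m$ and $s$.*

**Proof.** Consider an exhausted pass with centre $X$, radius $r$ and $\tau\ge16$. Let $\Gamma$ correspond to $X$ in (B). By (A),

$$g_t=\Gamma(Y_t)+g_t',\qquad\|g_t'\|\le Lr .$$

Put $\eta=Lr\sqrt\tau/2$. The event in (3) occurs whenever $\xi$ satisfies the inequalities of Lemma 3 and the $4\tau$ inequalities $|\langle g_t',\xi\rangle|\le\eta$. Hence (2) and (3) give

$$\tau<4\tau\lambda(2)+C\left[\Big(\frac{H}{Lr\sqrt\tau}\Big)^{m/s}+\log\Big(2+\frac G{Lr}\Big)\right].$$

Since $4\lambda(2)<1/5$, it follows that

$$\tau\le C\left[\Big(\frac H{Lr}\Big)^{q}+\log\Big(2+\frac G{Lr}\Big)\right]. \tag{7}$$

After increasing $C$, this also holds for $\tau<16$. The lengths of the passes double, so the number of calls in the entire search has a bound of the same form.

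We may take $\omega(t)=Lt$ in (5). Thus $X_k$ is $\varepsilon$-stationary whenever $12Lr_k\le\varepsilon$. The first such $k$ has $Lr_k>\varepsilon/24$. The number of searches of radius $r_j$ is at most $1+\Delta/(Lr_j^2)=1+4^j$. The total over $j\le k$ is at most $CL\Delta/\varepsilon^2$, and (7) now gives (6). ∎

**Remark 2.** The method uses neither $m,s,H,G$ nor the maximizers themselves. If (B) holds for every $s$, one and the same run needs $O(\varepsilon^{-2-\gamma})$ calls for every $\gamma>0$.

**Remark 3.** Lemma 3 is a version of the standard chaining bound for Gaussian small-ball probabilities (¹²). Balancing such a bound against the cost of shifting a Gaussian measure is familiar in Bayesian estimation (¹³). An exponent of the form $q$ also appears in the entropy of convex hulls and in greedy approximation (¹⁴).

**§ 4.** We now construct problems on which the order (1) cannot be lowered. To approach a stationary point, a method will have to pass through $T$ hidden strings of $K$ signs, one string after another. A call will disclose on average at most two signs.

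Fix the following functions of one variable.

- $\psi$ is smooth and odd, $0\le\psi'\le1$, $\psi(z)=z$ for $|z|\le2$, and $\psi$ is constant for $z\ge3$. In particular $|\psi|\le3$.
- $\chi$ is smooth and nonincreasing, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$.
- $\Lambda(z)=(|z|-1)_+^2$.
- $\rho(u)$ equals $1$ for $u\le\frac13$, then $1-72(u-\frac13)^2$ on $[\frac13,\frac5{12}]$, then $72(\frac12-u)^2$ on $[\frac5{12},\frac12]$, and $0$ for $u\ge\frac12$.

The derivative $\rho'$ is Lipschitz, $-12\le\rho'\le0$, and

$$(\rho')^2=288\min(\rho,1-\rho). \tag{8}$$

Let $\sigma_{tj}=\pm1$ for $1\le t\le T$, $1\le j\le K$. For $x=(x_0,\dots,x_T)$ with blocks $x_t\in E_K$, write $z=\sqrt K\,x$. For $1\le t\le T$ put

$$u_t=\frac1K\sum_j\sigma_{tj}\psi(z_{tj}),\qquad\rho_t=\rho(u_t),\qquad S_t=\rho_1+\dots+\rho_t,\qquad a_t=\chi(S_{t-1})-\chi(S_t),$$

where $S_0=0$. Then $a_t\ge0$ and $\sum a_t\le1$. Define

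$$A=\sum_{t=1}^T\rho_t+\frac1K\sum_{t=0}^T\sum_j\Lambda(z_{tj}),\qquad B=\sum_{t=1}^Ta_t\,\frac1K\sum_j\psi(z_{0j})\psi(z_{tj}),$$

$$b_j=\sum_{t=1}^Ta_t\sigma_{tj},\qquad e_j=K\psi(z_{0j}/K)-b_j .$$

Let $K$ be the $m$-th power of an integer, and divide $Q$ into $K$ equal cubes. Fix a smooth function supported in the interior of $Q$ with range exactly $[-1,1]$. Let $\zeta_j$ be its rescaled copy on the $j$-th cube. With an absolute constant $0<\beta\le1/9$, to be chosen in Lemma 5, put

$$F(x,Y)=A(x)-\beta B(x)+\sum_j\zeta_j(Y)e_j(x),\qquad\Phi=\max_{Y\in Q}F=A-\beta B+\max_j|e_j| .$$

Since $|B|\le9$, we have $\Phi\ge A-1\ge-1$. Hence the level sets of $\Phi$ are bounded. Also $\Phi(0)=T+1$.

**Lemma 4.** *The gradients of $A,B,b_j,e_j$ are Lipschitz with an absolute constant. Moreover, with an absolute $C$,*

$$\|\nabla u_t\|\le1,\qquad\|\nabla B\|+\|\nabla b_j\|\le C,\qquad\|\nabla e_j\|\le C\sqrt K,\qquad|e_j|\le4K .$$

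**Proof.** Let dots denote derivatives along a line with unit direction $v=(v_0,\dots,v_T)$, second derivatives being taken almost everywhere. It suffices to bound these derivatives. We have $|\dot u_t|\le\|v_t\|$ and $|\ddot u_t|\le C\|v_t\|^2$. Using (8), we obtain

$$|\dot\rho_t|\le C\sqrt{\rho_t}\,\|v_t\|,\qquad|\ddot\rho_t|\le C\|v_t\|^2 .$$

This gives $|\ddot A|\le C$.

If $S_{t-1}>1/2$, then $a_t$ vanishes nearby. The remaining indices form an initial segment on which $\sum\rho_t\le3/2$. By the Cauchy–Schwarz inequality, $\sum(\rho_t+|\dot\rho_t|+|\ddot\rho_t|)\le C$ on this segment, so the triples $(S_t,\dot S_t,\ddot S_t)$ are bounded there. The quantity $\chi(S_t)$ and its first two derivatives are fixed smooth functions of this triple. Taking consecutive differences, we get

$$\sum_t\big(|a_t|+|\dot a_t|+|\ddot a_t|\big)\le C .$$

In $B$ and $b_j$, the factor multiplying $a_t$ is bounded by $C$ together with its first two derivatives. Finally, $K\psi(x_{0j}/\sqrt K)$ and its first two derivatives are bounded by $3K$, $\sqrt K$ and $C$. ∎

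**Lemma 5.** *The constant $\beta$ can be chosen so that $u_T(x)\le1/3$ implies $\operatorname{dist}(0,\partial\Phi(x))>\beta/3$.*

**Proof.** We first show that if $t\ge1$, $u_t\le1/2$ and $\gamma\ge0$, then

$$\Big\|\nabla_{x_t}\frac1K\sum_j\Lambda(z_{tj})-\gamma\nabla_{x_t}u_t\Big\|^2\ge\frac18\min(\gamma,2)^2. \tag{9}$$

Put $y_j=\sigma_{tj}z_{tj}$. The $j$-th component of the vector in (9) is $\sigma_{tj}K^{-1/2}(\Lambda'(y_j)-\gamma\psi'(y_j))$. For $y_j\le1$, the expression in parentheses is at most $-\min(\gamma,2)$. If $\pi$ is the fraction of such indices, then $\frac12\ge u_t\ge(1-\pi)-3\pi$. So $\pi\ge1/8$, and (9) follows.

Suppose now that $u_T(x)\le1/3$, $g\in\partial\Phi(x)$ and $\|g\|\le\beta/3$. We can write

$$g=\nabla A-\beta\nabla B+\sum_j\nu_j\nabla e_j,$$

where $\nu_je_j\ge0$ and $\sum|\nu_j|\le1$, with $\sum|\nu_j|=1$ unless all $e_j$ vanish. The constants $C$ below are absolute and independent of $\beta$.

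The vector $g+\beta\nabla B$ has norm at most $C\beta$, and its component along $x_{0j}$ is

$$K^{-1/2}\Lambda'(z_{0j})+\sqrt K\,\psi'(z_{0j}/K)\,\nu_j .$$

These two terms cannot have opposite signs: if $|z_{0j}|>1$, then $e_j$ has the sign of $z_{0j}$, because $|b_j|\le1$. Hence the first terms and the second terms each form a vector of norm at most $C\beta$.

Let $C\beta<1$. The first bound gives $|z_{0j}|\le2K$, so $\psi'(z_{0j}/K)=1$. The second then gives $\sum|\nu_j|\le\sqrt K\|\nu\|\le C\beta<1$. Consequently all $e_j$ vanish, that is,

$$z_{0j}=b_j\quad\text{for all } j. \tag{10}$$

In the blocks $t\ge1$ we have $\nabla e_j=-\nabla b_j$. By Lemma 4 and the bound on $\sum|\nu_j|$,

$$\sum_{t\ge1}\|\nabla_{x_t}A\|^2\le C\beta^2 .$$

Apply (9) with $\gamma=|\rho'(u_t)|\le12$ to every $t$ for which this number is nonzero. With (8), this gives

$$\sum_t\min(\rho_t,1-\rho_t)\le C\beta^2<1/4$$

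when $\beta$ is small enough.

Since $\rho_T=1$, there is a first $t$ with $\rho_t>1/2$. For this $t$ we have $S_{t-1}<1/4$ and $S_t>1/2$. Thus, in a neighbourhood of $x$, we have $a_t=1$, all other $a_i=0$, and $b_j=\sigma_{tj}$. By (10), $\psi(z_{0j})=\sigma_{tj}$ at $x$, so $\nabla_{x_t}B=\nabla_{x_t}u_t$ there. The $t$-th block of $g$ is therefore the vector in (9) with $\gamma=|\rho'(u_t)|+\beta$. As $u_t<1/2$, we get $\|g\|\ge\beta/\sqrt8>\beta/3$, a contradiction. ∎

In the next theorem a method may use, besides the oracle of § 1, a second kind of call. It returns the value and the full gradient of $f$ at any chosen pair $(X,Y)$.

**Theorem 3.** *Fix $m\ge1$ and $s,L,H,\Delta>0$, and let $\varepsilon$ be sufficiently small. Suppose that a method, possibly randomized, makes at most*

$$c\,\frac{L\Delta}{\varepsilon^2}\Big(\frac H\varepsilon\Big)^{2m/(m+2s)}$$

*calls of the two kinds, where $c=c(m,s)>0$. Then there are a dimension $n$, a function $f$ on $E_n\times Q$ and a rule for selecting maximizers such that, with probability at least $1/2$, the output is not $\varepsilon$-stationary. Here $\Omega_1=E_n$, $\Omega=Q$, $X_0=0$, the set $M$ is bounded, and (A)–(C) hold with $G=H+\sqrt{L\Delta}$. If $s=1$, the full gradient of $f$ is moreover $(L+H^2/L)$-Lipschitz.*

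**Proof.** *Scaling.* Let $C_1\ge12$ be an absolute Lipschitz constant of $\nabla_xF$ with respect to $x$. Put

$$\kappa=3\varepsilon/\beta,\qquad h=C_1\kappa/L,\qquad f(X,Y)=\kappa h\,F(X/h,Y),\qquad n=(T+1)K .$$

Take $T=\lfloor c_1L\Delta/\varepsilon^2\rfloor$, and let $K$ be the largest $m$-th power of an integer not exceeding $c_1(H/\varepsilon)^q$. The constant $c_1=c_1(m,s)>0$ is chosen small enough for the inequalities that follow.

Condition (A) holds by the choice of $h$, and (C) holds because $\kappa h(T+2)\le\Delta$. The supports of the $\zeta_j$ are disjoint and $\frac12+\frac sm=\frac1q$. Hence the Hölder constant in (B) is at most

$$C\kappa K^{1/2+s/m}\le H .$$

On the initial level set $A\le T+2$. As $A$ is nonnegative with Lipschitz gradient, $\|\nabla A\|\le C\sqrt T$ there. The derivatives in (B) are therefore bounded by $C\kappa(\sqrt T+K^{1/2+s/m})\le\sqrt{L\Delta}+H$.

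If $s=1$, then $\nabla_Yf$ is $H$-Lipschitz in $X$, and its Lipschitz constant in $Y$ is at most $C\kappa hK^{1+2/m}\le H^2/L$. This proves the last assertion of the theorem.

We have $\varepsilon/L\le h/12$, and $u_T$ is $1$-Lipschitz. By Lemma 5, a point $X=hx$ with $u_T(x)<1/4$ is not $\varepsilon$-stationary. It thus suffices to work with $F$, and to show that after $N\le TK/192$ calls the output has $u_T<1/4$ with probability at least $1/2$.

*The oracle.* Fix points $Y_j^\pm$ with $\zeta_j(Y_j^\pm)=\pm1$. The maximizer returned is $Y_j^\pm$, where $j$ is the least index maximizing $|e_j|$ and the sign is that of $e_j$ (plus if $e_j=0$). Let the $\sigma_{tj}$ be independent uniform signs, and fix the random choices of the method.

*Simulation.* We answer the calls while disclosing signs gradually. Before each call there is a current index $t$, initially $1$. The strings $\sigma_i=(\sigma_{ij})_j$ with $i<t$ are fully disclosed, fewer than $K/24$ signs of $\sigma_t$ are disclosed, and the later strings are untouched.

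The answer is computed from the function $F^{(t)}$ obtained by replacing $\rho_i$ with the constant $1$ for all $i\ge t$. For this function $a_i=0$ when $i>t$. The functions $A$, $B$, $a_t$ depend only on the earlier strings, and

$$e_j=e_j^0-a_t\sigma_{tj},$$

where $e_j^0$ also depends only on the earlier strings.

A call at a pair $(x,Y)$ involves at most one $e_j$, so it requires at most one new sign. For a maximization call, order the undisclosed indices by decreasing $|e_j^0|+a_t$, breaking ties by increasing $j$. Disclose their signs in this order until one of them gives $|e_j|=|e_j^0|+a_t$, or none remain. No index left undisclosed can be the least maximizer, so the answer is determined.

Each disclosure stops this procedure with conditional probability at least $1/2$. Thus either kind of call discloses at most two signs in expectation. If after a call at least $K/24$ signs of $\sigma_t$ are disclosed, we disclose the rest of that string and increase $t$ by one. When $t=T+1$, the answers are computed from $F$ itself.

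To reach $t=T+1$, at least $TK/24$ signs must be disclosed during the calls. By Markov's inequality this has probability at most $48N/(TK)\le1/4$.

*Comparison with the true run.* Call a query point, or the output, regular if $u_i<1/4$ there for all $i\ge t$. Near a regular point $F=F^{(t)}$ for all $Y$. If all query points are regular, the simulated run is therefore the true run.

For $i\ge t$, the disclosed signs contribute less than $1/8$ to $u_i$. Conditionally on the history of the simulation, the other signs are independent and uniform. By Hoeffding's inequality, their contribution exceeds $1/8$ with probability at most $e^{-K/1152}$. Some query point or the output is thus irregular with probability at most $(N+1)Te^{-K/1152}$. This is at most $1/4$ for small $\varepsilon$, since $T$ and $K$ grow as positive powers of $1/\varepsilon$.

Hence, with probability at least $1/2$, the two runs coincide, $t\le T$ at the end, and the output is regular. In that case $u_T<1/4$ at the output. Averaging over the random choices of the method, we find one fixed array of signs for which it fails with probability at least $1/2$. ∎

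**Remark 4.** Chains whose links must be discovered in order are a standard source of lower bounds for stationary points (¹⁵). The disclosure of signs under a maximum norm follows the string-guessing argument of (¹⁶). The additional device here is the common block $x_0$, which lets the same $K$ functions $e_j$ serve all $T$ links. Because of this, the smoothness in $Y$ restricts only $K$ and not $TK$.

**Remark 5.** The logarithm in (6) is of lower order as $\varepsilon\to0$, so Theorems 2 and 3 together establish (1). In particular, for functions with a jointly Lipschitz gradient and unrestricted $n$, the optimal number of calls is $\Theta(\varepsilon^{-4+4/(m+2)})$.
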